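\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{corollary}{Corollary}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{Composability among strongly subadditive entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that a continuous entropy with no largest value is concave, strongly subadditive and composable if and only if it is an increasing concave function of a Tsallis entropy of order $q\ge 1$. Neither trace form nor any property of the composition law is assumed. When concavity is dropped, we determine all solutions up to an increasing change of scale.
\end{abstract}

\section{Introduction}
By an \emph{entropy} we mean a real function $H$ of finite probability distributions which depends only on the non-zero probabilities and not on their order, vanishes on deterministic distributions, is continuous on each finite simplex, and has no largest value. The last requirement is automatic if $H$ is strictly concave, as one sees by mixing a distribution with a disjoint copy of itself. All random variables take finitely many values, and $H(XY)$ is the entropy of the joint distribution of $X$ and $Y$.

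The entropy $H$ is \emph{composable} if
\begin{equation}
\label{eq:comp}
H(P\otimes Q)=g(H(P),H(Q))
\end{equation}
for some function $g$ and all $P,Q$. It is \emph{strongly subadditive} if
\begin{equation}
\label{eq:ssa}
H(XYW)+H(W)\le H(XW)+H(YW)
\end{equation}
for all $X,Y,W$. In words, observing $X$ adds no more entropy when $Y$ is already known than when it is not. A \emph{scale} is a continuous, strictly increasing function on an interval $[0,M)$, $M\le\infty$, which vanishes at $0$.

With $Z_q(P)=\sum_i p_i^q$, the Tsallis and R\'enyi entropies of order $q>0$ are
\[
H_q=\frac{1-Z_q}{q-1},\qquad R_q=\frac{\log Z_q}{1-q}.
\]
As usual $H_1=R_1$ is the Shannon entropy and $R_\infty(P)=-\log\max_i p_i$. For a finite measure $\mu$ on $(0,\infty]$ we put $S_\mu=\int R_q\,d\mu(q)$.

Petersen \cite{petersen} proved that the Tsallis entropies are the only composable entropies of the trace form $-\sum_i f(p_i)$ with $f$ analytic and strictly convex. He argued that such a result should start from physical properties of the entropy, and he closed by asking whether one among the increasing functions of a Tsallis entropy is in some sense the best. Our aim is to remove the trace form altogether and, in doing so, to answer this question.

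The main result, theorem \ref{thm:concave}, says that \emph{an entropy is concave, strongly subadditive and composable if and only if it equals $\psi\circ H_q$ for some $q\in[1,\infty)$ and some concave scale $\psi$.} Thus the three properties force both the sum over states and the power law. They also distinguish $H_q$ itself, as the solution of order $q$ from which all the others are obtained by concave rescaling.

We also solve (\ref{eq:comp}) and (\ref{eq:ssa}) without concavity. For the law $g(x,y)=x+y-xy$ the solutions are exactly the entropies of the form
\[
H=1-e^{-\beta H_1}\prod_k Z_{q_k}^{s_k},\qquad \beta\ge0,\quad q_k>1,\quad s_k\ge 1
\]
(theorem \ref{thm:product}). For an arbitrary law, every unbounded solution is a concave function of the Shannon entropy, and theorem \ref{thm:all} lists all solutions up to a change of scale.

Let us compare with earlier work. Hotta and Joichi \cite{hotta}, Enciso and Tempesta \cite{enciso} and, most recently, Bom and Bessa \cite{bom} prove versions of Petersen's theorem under various regularity assumptions. All of them assume that the entropy is a trace form or a function of one. These results cannot be extended simply by deleting that assumption, since there are many other composable entropies; see \cite{tempesta} and section 3. Axiomatizations such as \cite{abe,baez} do not assume trace form, but they write the exponent $q$ into an axiom. Aubrun and Nechita \cite{aubrun} obtain $Z_q^{1/q}$ from multiplicativity, given that the functional is a symmetric norm.

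The closest relative of our results is the theorem of Acz\'el, Forte and Ng \cite{afn}, by which an additive and subadditive entropy is a combination of the Shannon and Hartley entropies. We replace additivity by composability. The price is that we need continuity and the strong form of subadditivity, which excludes the orders $q<1$. That $H_q$ is strongly subadditive for $q\ge1$ is due to Furuichi \cite[Theorem 3.4]{furuichi}. Our main outside tool is the description of additive Schur concave entropies by Mu, Pomatto, Strack and Tamuz \cite{mpst}, in the form given by Rubboli, Haapasalo and Tomamichel \cite{rht}. The latter paper also determines which exponentials of $S_\mu$ yield conditional entropies, a question related to our use of concavity.

\section{Composability of strongly subadditive entropy}
We write $U_N$ for the uniform distribution on $N$ points. Recall that $R_q$ is non-increasing in $q$, and that for $q>1$
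\begin{equation}
\label{eq:basic}
R_\infty\le R_q\le \frac{q}{q-1}R_\infty,\qquad H_q\le R_q\le \frac{H_q}{Z_q}.
\end{equation}
Taking $Y=X$ in (\ref{eq:ssa}) gives $H(W)\le H(XW)$. We call an entropy with this property \emph{monotone}; it means that merging outcomes does not increase $H$. Next, if $H$ satisfies (\ref{eq:ssa}), so does $\psi\circ H$ for every concave non-decreasing $\psi$. Indeed, the interval $[H(YW),H(XYW)]$ is no longer than $[H(W),H(XW)]$ and begins no further to the left.

The first two lemmas reduce the problem to the entropies $S_\mu$. The compactness argument in the first also occurs in \cite{bom}.

\begin{lemma}
\label{lma:scale}
A monotone composable entropy can be written $H=\varphi\circ S$, where $\varphi$ is a scale on $[0,\infty)$ and $S$ is a monotone entropy with $S(P\otimes Q)=S(P)+S(Q)$.
\end{lemma}
\begin{proof}
We have $H\ge0$. On the distributions with at most $N$ outcomes the range of $H$ is a compact interval $I_N$, and these intervals increase to $I=[0,M)$. Suppose $(x_n,y_n)\to(x,y)$ in $I_N\times I_N$. Choosing distributions on $N$ points with these entropies and passing to convergent subsequences, we see from (\ref{eq:comp}) that $g(x_n,y_n)\to g(x,y)$. So $g$ is continuous on $I\times I$. It is also commutative and associative, with $g(x,0)=x$ and $g(x,y)\ge\max(x,y)$.

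Let $y=H(Q)>0$. The probabilities of $Q^{\otimes n}$ tend to zero uniformly, so any distribution can be approximated in its own simplex by merging outcomes of $Q^{\otimes n}$. Hence $H(Q^{\otimes n})\to M$. If $g(x,y)=x$ for some $x=H(P)$, then $x=H(P\otimes Q^{\otimes n})\ge H(Q^{\otimes n})$ for all $n$, which contradicts $x<M$. Thus $g(x,y)>x$ whenever $y>0$.

If $x<x'$ in $I$, the intermediate value theorem gives $y>0$ with $x'=g(x,y)$, and then $g(x',z)=g(g(x,z),y)>g(x,z)$. So $g$ is cancellative. By Acz\'el's theorem \cite{aczel,craigen}, a continuous, associative, cancellative operation on an interval has the form $\varphi(\varphi^{-1}(x)+\varphi^{-1}(y))$, where $\varphi$ is a continuous bijection defined on an interval closed under addition. Since the endpoint $0$ is neutral, we can take that interval to be $[0,\infty)$. Put $S=\varphi^{-1}\circ H$.
\end{proof}

\begin{lemma}
\label{lma:mixture}
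Every monotone additive entropy equals $S_\mu$ for a non-zero finite measure $\mu$ on $(0,\infty]$.
\end{lemma}
\begin{proof}
By \cite[Proposition II.4]{rht}, which derives from \cite[Theorem 2]{mpst}, a non-negative additive function $S$ of finite distributions, which is invariant under relabeling and under adding zeros and does not decrease under doubly stochastic maps, equals $\int R_q\,d\mu$ for a finite measure on $[0,\infty]$. Here $R_0$ is the logarithm of the size of the support, so continuity excludes an atom at $0$. It therefore suffices to prove $S(P)\le S(Q)$ when $Q=(r_i)$ is a doubly stochastic image of $P$. By continuity we may take $P$ and $Q$ rational. We discard their zeros.

Let $D$ be a common denominator, so large that $r_i\ge2\eta$ for all $i$, where $\eta=1/D$. Form $Q'$ by splitting each $r_i$ into $r_i-\eta$ and $\eta$. We claim that $P^{\otimes n}$ arises by merging outcomes of $Q'^{\otimes n}\otimes U_D$. Then $nS(P)\le nS(Q')+S(U_D)$, and the lemma follows on letting first $n$ and then $D$ tend to infinity.

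Regard the probabilities $b$ of $P^{\otimes n}$ as bins and those of $Q'^{\otimes n}\otimes U_D$ as items. Put the items, in order of decreasing size, into any bin with enough room. At each stage the total free room equals the total size of the unplaced items. All sizes are multiples of $\eta^{n+1}$, so an item of that size always fits. Suppose an item of size $x\eta$ with $x>\eta^n$ does not fit. Then the free room is at most
\[
\sum_b\min(b,x\eta)\le\sum_c\min(c,x\eta),
\]
where $c$ runs through the probabilities of $Q^{\otimes n}$; the inequality holds by concavity of $\min(\cdot,x\eta)$. Each $c$ is split into $2^n$ probabilities $c'$ of $Q'^{\otimes n}$. Either all of these are less than $x$, or one of them lies in $[x\eta,x)$. To see this, start from one which is at least $x$ and replace its factors by $\eta$ one at a time: each step multiplies it by at least $\eta$, and we end at $\eta^n<x$. So the free room is at most $\sum_{c'<x}c'$. This is the total size of the items smaller than $x\eta$, and it is strictly less than that of the unplaced items. The contradiction proves the claim.
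\end{proof}

After adjusting $\varphi$ we may, and do, take $\mu$ to be a probability measure. Then $S=S_\mu$ has range $[0,\infty)$, and $S(U_N)=\log N$. Conversely, every $\varphi\circ S_\mu$ is a composable entropy, continuity following by dominated convergence. For given $X,Y,W$ we put
\[
a_q=R_q(XW)-R_q(W),\qquad \Delta_q=R_q(XYW)+R_q(W)-R_q(XW)-R_q(YW),
\]
and $a=\int a_q\,d\mu$, $\Delta=\int\Delta_q\,d\mu$. So $\Delta$ measures the failure of (\ref{eq:ssa}) for $S$. A change of scale can repair this failure only if it is of second order.

\begin{lemma}
\label{lma:second}
Let $\varphi$ be a scale such that $\varphi\circ S_\mu$ is strongly subadditive. Then $\varphi$ is concave, and there is a constant $K$ such that $\Delta\le Ka^2$ whenever $W$ takes at most three values, $S(XW)=S(YW)$ and $a\le 1/K$.
\end{lemma}
\begin{proof}
Independent $X,Y,W$ give $\varphi(c+2t)+\varphi(c)\le2\varphi(c+t)$ for all $c,t\ge0$, so $\varphi$ is concave. It therefore has a second order Taylor expansion at almost every point. Fix such a point $c>\log3$; we have $\varphi'(c)>0$. Adjoining an independent variable to $W$ changes neither $a$ nor $\Delta$, so we may assume $S(W)=c$. Now (\ref{eq:ssa}) gives
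\[
\varphi(c+2a+\Delta)-\varphi(c)\le2\big(\varphi(c+a)-\varphi(c)\big)\le2\varphi'(c)a.
\]
But if $K_0\varphi'(c)+2\varphi''(c)>0$, then $\varphi(c+2a+K_0a^2)-\varphi(c)\ge2\varphi'(c)a$ for all small $a\ge0$. Hence $\Delta\le K_0a^2$ for these $a$.
\end{proof}

We shall mostly test (\ref{eq:ssa}) on the following configuration, which is used for trace forms in \cite{bom}. Let $W$ have two outcomes of the same probability $m$. Let $X$ split the first and $Y$ the second according to a distribution $T$, each variable being constant elsewhere. We call this a \emph{splitting} of $W$ by $T$. Put
\[
w_q=m^q/Z_q(W)\le\tfrac12,\qquad f_q=w_q(1-Z_q(T))=(q-1)w_qH_q(T).
\]
Then $Z_q(XW)=Z_q(YW)=(1-f_q)Z_q(W)$ and $Z_q(XYW)=(1-2f_q)Z_q(W)$. For $1<q<\infty$ we get
\begin{align}
a_q&=-\frac{\log(1-f_q)}{q-1}\le2w_qH_q(T),\label{eq:splita}\\
\Delta_q&=\frac1{q-1}\log\frac{(1-f_q)^2}{1-2f_q}\ge(q-1)w_q^2H_q(T)^2.\label{eq:splitd}
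\end{align}
The two bounds also hold for $q=1$, where $a_1=w_1H_1(T)$ and $\Delta_1=0$.

Write $h(\varepsilon)=S_\mu(1-\varepsilon,\varepsilon)$. We call $\mu$ \emph{admissible} if it is concentrated on $[1,\infty)$ and, as $\varepsilon\to0$,
\begin{align}
\int(q-1)\varepsilon^{2q}\,d\mu(q)&=O\Big(\Big(\int\varepsilon^q\,d\mu(q)\Big)^2\Big),\label{eq:A}\\
\int\min(q\varepsilon^2,\varepsilon)\,d\mu(q)&=O\big(h(\varepsilon)^2\big).\label{eq:B}
\end{align}
Since $h(\varepsilon)\ge\varepsilon$ for $\varepsilon\le\frac12$, condition (\ref{eq:B}) holds whenever $\mu$ has a finite mean. Every finitely supported $\mu$ on $[1,\infty)$ is admissible. So is Lebesgue measure on $[1,2]$, but Lebesgue measure on $[2,3]$ violates (\ref{eq:A}).

\begin{lemma}
\label{lma:admissible}
If $\varphi\circ S_\mu$ is strongly subadditive for some scale $\varphi$, then $\mu$ is admissible.
\end{lemma}
\begin{proof}
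We first exclude the orders below $1$. Let $W$ have distribution $(m,1-m)$ with $m\le\frac12$. Let $X,Y$ be independent fair coins on the first outcome and constant on the second. Put $w=m^q/Z_q(W)$. For $q<1$ we have $m^q/2\le w\le\min(m^q,\frac12)$, and with $r=2^{1-q}$,
\begin{align*}
a_q&=\frac{\log(1+w(r-1))}{1-q}\le m^q,\\
\Delta_q&=\frac1{1-q}\log\Big(1+\frac{w(1-w)(r-1)^2}{(1+w(r-1))^2}\Big)\ge c(1-q)m^q,
\end{align*}
where $c>0$ is an absolute constant. For $1\le q<\infty$ we have $w\le m$, so $a_q\le2m$ as in (\ref{eq:splita}); also $a_\infty=0$. By monotonicity $\Delta_q\ge-a_q$.

Suppose $\mu((0,q_0])>0$ for some $q_0<1$, and let $J(m)=\int_{(0,q_0]}m^q\,d\mu$. As $m\to0$ we have $J(m)\to0$, while $m^{q_0}=O(J(m))$ and $m=o(J(m))$. Hence $a=O(J(m))$ and $\Delta\ge c(1-q_0)J(m)-2m$. This contradicts lemma \ref{lma:second}.

Next, split $U_2$ by $T=(1-\varepsilon,\varepsilon)$. Here $w_q=\frac12$ and $a_\infty=0$, so $a\le h(\varepsilon)$ by (\ref{eq:splita}) and (\ref{eq:basic}). Since $1-2f_q=Z_q(T)$ and $R_q(T)\ge\varepsilon$, we have for $1<q<\infty$
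\[
\Delta_q=\frac2{q-1}\log\cosh\frac{(q-1)R_q(T)}2\ge c'\min((q-1)\varepsilon^2,\varepsilon)
\]
with an absolute constant $c'>0$. Also $\Delta_1=0$ and $\Delta_\infty=R_\infty(T)\ge\varepsilon$. Lemma \ref{lma:second} and $\varepsilon\le h(\varepsilon)$ now give (\ref{eq:B}). As $h(\varepsilon)^2\le H_1(T)^2=o(\varepsilon)$, there is no atom at $\infty$.

Finally, choose $q_0$ with $\mu([1,q_0])>0$ and let $J(m)=\int m^q\,d\mu$, so that $m^{q_0}=O(J(m))$. Split $(m,m,1-2m)$ by $U_2$, with $m\le\frac14$. Then $m^q\le w_q\le(2m)^q$. Thus $w_q\le4^{q_0}m^q$ for $q\le2q_0$ and $w_q\le m^{q_0}$ for $q>2q_0$, which gives $a=O(J(m))$. By (\ref{eq:splitd}) and lemma \ref{lma:second},
\[
\int_{[1,2q_0]}(q-1)m^{2q}\,d\mu=O(J(m)^2).
\]
For $q>2q_0$ the integrand is at most $m^{2q_0}$, so (\ref{eq:A}) follows.
\end{proof}

We begin with the composition law of the Tsallis entropies. Here the measure must be discrete, and its atoms cannot be small.

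\begin{theorem}
\label{thm:product}
Let $H$ be a strongly subadditive entropy such that
\begin{equation}
\label{eq:pseudo}
H(P\otimes Q)=H(P)+H(Q)+\gamma H(P)H(Q)
\end{equation}
for all $P,Q$. Then $\gamma\le0$. If $\gamma=0$, then $H$ is a positive multiple of $H_1$. If $\gamma<0$, then
\begin{equation}
\label{eq:product}
1+\gamma H=e^{-\beta H_1}\prod_kZ_{q_k}^{s_k},
\end{equation}
where the $q_k\in(1,\infty)$ are at most countably many distinct numbers, $s_k\ge1$, $\beta\ge0$, and $0<\beta+\sum_ks_k(q_k-1)<\infty$. Conversely, for $\gamma<0$ every such choice of parameters defines a strongly subadditive entropy satisfying (\ref{eq:pseudo}).
\end{theorem}
\begin{proof}
By the lemmas, $H=\varphi\circ S_\mu$ with $\varphi$ concave and $\mu$ concentrated on $[1,\infty)$. By (\ref{eq:pseudo}), $\varphi$ is linear if $\gamma=0$, and $1+\gamma\varphi$ is an exponential function otherwise. Concavity forces $\gamma\le0$.

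Let $\gamma<0$, so that $1+\gamma H=e^{-S_\nu}$ for a positive multiple $\nu$ of $\mu$. Form $a$ and $\Delta$ with $\nu$ in place of $\mu$. For any splitting, (\ref{eq:ssa}) reads $e^{-2a-\Delta}\ge2e^{-a}-1$, and so
\begin{equation}
\label{eq:sharp}
\Delta\le a^2+O(a^3)\qquad(a\to0).
\end{equation}
Fix $L>0$ and $r\in\mathbb R$. Let $W$ have, before normalization, two outcomes of weight $1$, $\lceil Ne^{-Lr}\rceil$ outcomes of weight $e^L$, and $\lceil Ne^{Lr}\rceil$ outcomes of weight $e^{-L}$. Split the first two by $U_2$. Then $2Nw_q\le1$, and $2Nw_q\to\sech L(q-r)$ as $N\to\infty$. With $\kappa_q=H_q(U_2)$, we obtain from (\ref{eq:splita}), (\ref{eq:splitd}), (\ref{eq:sharp}) and dominated convergence
\[
\int(q-1)\kappa_q^2\sech^2L(q-r)\,d\nu(q)\le\Big(\int\kappa_q\sech L(q-r)\,d\nu(q)\Big)^2.
\]
Multiply by $L\chi(r)$, where $\chi\ge0$ is continuous with compact support, and integrate over $r$. The kernel
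\[
L\int\chi(r)\sech L(q-r)\,\sech L(q'-r)\,dr
\]
is bounded by $2\max\chi$. As $L\to\infty$ it tends to $2\chi(q)$ if $q'=q$, and to $0$ otherwise. Therefore
\[
\int\chi(q)(q-1)\kappa_q^2\,d\nu(q)\le\sum_q\chi(q)\kappa_q^2\,\nu(\{q\})^2.
\]
Since $\chi$ is arbitrary, $\nu$ is purely atomic on $(1,\infty)$, and every atom $q_k$ there has $\nu(\{q_k\})\ge q_k-1$. This is (\ref{eq:product}), with $\beta=\nu(\{1\})$ and $s_k=\nu(\{q_k\})/(q_k-1)$.

If $\gamma=0$, then $1-e^{-\lambda S_\mu}$ is strongly subadditive for every $\lambda>0$, so the conclusion just reached applies to every $\nu=\lambda\mu$. Letting $\lambda\to0$ shows that $\mu((1,\infty))=0$.

For the converse only (\ref{eq:ssa}) needs proof. Consider the functions $F$ with values in $[0,1]$ for which $1-F$ satisfies (\ref{eq:ssa}). They include $e^{-\beta H_1}$ and $Z_q^s$ for $q>1$, $s\ge1$, because $1-F$ is then a concave increasing function of $H_1$ or $H_q$. They are closed under pointwise limits. They are also closed under products, since in
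\[
FG(W)-FG(XW)=\big(F(W)-F(XW)\big)G(W)+F(XW)\big(G(W)-G(XW)\big)
\]
the four factors on the right are non-negative, and none increases when $W$ is replaced by $YW$.
\end{proof}

The case $\gamma=0$ is also contained in \cite{afn}. It extends to arbitrary composition laws as follows.

\begin{corollary}
An unbounded entropy is strongly subadditive and composable if and only if it equals $\varphi\circ H_1$ for an unbounded concave scale $\varphi$.
\end{corollary}
\begin{proof}
Sufficiency is clear. For necessity write $H=\varphi\circ S$ with $\varphi$ concave, and let $\varphi'$ be the right derivative. Given $X,Y,W$, put $s=S(XYW)$. There are $c_n$ with $\varphi'(c_n+s)/\varphi'(c_n)\to1$, since otherwise $\varphi'$ would decay exponentially and $\varphi$ would be bounded. Then
\[
\frac{\varphi(c_n+x)-\varphi(c_n)}{\varphi'(c_n)}\to x\qquad(0\le x\le s).
\]
Adjoin to $W$ an independent variable with $S$-value $c_n$ and pass to the limit in (\ref{eq:ssa}). This shows that $S$ itself is strongly subadditive, so $S=H_1$ by the theorem.
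\end{proof}

We now come to the main result.

\begin{theorem}
\label{thm:concave}
An entropy $H$ is concave, strongly subadditive and composable if and only if $H=\psi\circ H_q$, where $1\le q<\infty$ and $\psi$ is a concave scale on the range $[0,1/(q-1))$ of $H_q$.
\end{theorem}
\begin{proof}
For $q\ge1$ the entropy $H_q$ has the three properties, and a concave scale preserves each of them.

Conversely, write $H=\varphi\circ S_\mu$ with $\mu$ concentrated on $[1,\infty)$. Concavity of $H$ gives
\begin{equation}
\label{eq:quasi}
S\big(\tfrac12(P+Q)\big)\ge\min(S(P),S(Q)).
\end{equation}
Suppose $\mu$ is not a point mass. Let $B=(\frac13,\frac23)$, $r_q=R_q(B)$ and $\bar r=S(B)$. As $r_q$ is strictly decreasing in $q$ and has mean $\bar r$, the set $\{q:r_q<\bar r\}$ has positive measure and does not contain $1$. Place $P=B^{\otimes n}$ and $Q=U_N$, $N=\lceil e^{n\bar r}\rceil$, on disjoint sets. Then $Z_q(\frac12(P+Q))=2^{-q}(Z_q(P)+Z_q(Q))$, that is,
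\[
R_q\big(\tfrac12(P+Q)\big)=\log2+\frac{nr_q+\log N}2-G_n(q),
\]
where
\[
G_n(q)=\frac1{q-1}\log\cosh\frac{(q-1)(nr_q-\log N)}2\ge0,\qquad G_n(1)=0.
\]
Since $0\le\log N-n\bar r\le\log2$, Fatou's lemma gives $\int G_n\,d\mu\to\infty$. For large $n$ we then have
\[
S\big(\tfrac12(P+Q)\big)\le n\bar r+\tfrac32\log2-\int G_n\,d\mu<n\bar r=\min(S(P),S(Q)),
\]
contrary to (\ref{eq:quasi}). So $\mu$ is a point mass at some $q\in[1,\infty)$, and $H=\psi\circ H_q$ for a scale $\psi$.

It remains to show that $\psi$ is concave. In a splitting of $W$ by $T$, with $x=H_q(W)$ and $t=m^qH_q(T)$, we have $H_q(XW)=H_q(YW)=x+t$ and $H_q(XYW)=x+2t$. Hence
\begin{equation}
\label{eq:mid}
\psi(x)+\psi(x+2t)\le2\psi(x+t).
\end{equation}
Let $[x_0,x_1]\subset(0,1/(q-1))$ and choose $k\ge2$ with $H_q(U_{k+1})\ge x_1$. Every $x\in[x_0,x_1]$ is the value of $H_q$ at a distribution $(1-km,m,\dots,m)$, and by continuity the corresponding $m$ are bounded below by some $m_0>0$. Varying $T$, we get (\ref{eq:mid}) for all $x\in[x_0,x_1]$ and $0\le t\le m_0^qH_q(U_2)$. So the continuous function $\psi$ is locally midpoint concave, and therefore concave.
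\end{proof}

To complete the picture without concavity, we show that the conditions of lemma \ref{lma:admissible} are also sufficient. This requires a converse to lemma \ref{lma:second} which holds for all configurations. Put $b=S(YW)-S(W)$.

\begin{lemma}
\label{lma:estimate}
Let $\mu$ be admissible and $C>0$. There is a constant $K$ such that $\Delta\le Kab$ whenever $S(XW)\le C$, $S(YW)\le C$ and $Kab\le1$.
\end{lemma}
\begin{proof}
We write $\lesssim$ for inequality up to a factor depending only on $\mu$ and $C$. Fix $q_0$ with $\mu([1,q_0])>0$, and put $q_1=2q_0$ and $E=e^{q_1C}$. Let
\[
u_q=H_q(XW)-H_q(W),\qquad v_q=H_q(YW)-H_q(W).
\]
Let $\iota_W$ be minus the logarithm of the probability of the observed value of $W$. Then $H_q(W)$ is the expectation of $\int_0^{\iota_W}e^{-(q-1)t}\,dt$, so
\begin{equation}
\label{eq:laplace}
u_q=\int_0^\infty e^{-(q-1)t}\pi(t)\,dt,\qquad\pi(t)=\Pr(\iota_W\le t<\iota_{XW}),
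\end{equation}
and likewise for $v_q$. In particular $u_q$ is non-increasing in $q$. Moreover $u_q\le a_q$, because $R_q$ is a function of $H_q$ with derivative $1/Z_q\ge1$. Thus $\int u_q\,d\mu\le a$ and $\int v_q\,d\mu\le b$, and the numbers $\sigma=u_{q_1}$, $\tau=v_{q_1}$ satisfy $\sigma\lesssim a$, $\tau\lesssim b$.

By symmetry we may assume $\sigma\le\tau$. We may also assume $\sigma>0$, since otherwise $X$ is a function of $W$ and $\Delta=0$. As $\sigma^2\lesssim ab\le1/K$, a large choice of $K$ ensures that the number $q_*$ defined by $(q_*-1)E\sigma=\frac14$ is at least $q_1$. Under this assumption we prove $\Delta\lesssim ab$.

\emph{Pointwise bounds.} Write $z=Z_q(W)$ and $z'=Z_q(XYW)$. Strong subadditivity of $H_q$ says that $z'\ge z-(q-1)(u_q+v_q)$. Hence $Z_q(XW)Z_q(YW)\le zz'+(q-1)^2u_qv_q$, and
\begin{equation}
\label{eq:point}
\Delta_q\le\frac{(q-1)u_qv_q}{zz'}\qquad(1\le q<\infty).
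\end{equation}
The function $\pi$ vanishes for $t<t_0=R_\infty(W)$, where $t_0\le S(W)\le C$, and $z\ge e^{-qt_0}$. So for $q\ge q_1$,
\begin{equation}
\label{eq:escort}
\frac{u_q}z\le e^{t_0}\int_{t_0}^\infty e^{-(q_1-1)(t-t_0)}\pi(t)\,dt\le E\sigma,\qquad\text{and similarly}\quad\frac{v_q}z\le E\tau.
\end{equation}
The same argument applies with $YW$ in place of $W$, and $H_{q_1}(XYW)-H_{q_1}(YW)\le\sigma$. It gives $z'/Z_q(YW)\ge1-(q-1)E\sigma$ for $q\ge q_1$. Thus $R_q(XYW)-R_q(YW)\le2E\sigma$ for $q_1\le q\le q_*$. For $q_*<q\le\infty$ we use (\ref{eq:basic}):
\begin{align*}
R_q(XYW)&\le R_{q_*}(YW)+2E\sigma\le(1+4E\sigma)R_\infty(YW)+2E\sigma\\
&\le R_q(YW)+(4C+2)E\sigma.
\end{align*}
Altogether,
\begin{equation}
\label{eq:lip}
\Delta_q\le R_q(XYW)-R_q(YW)\lesssim\sigma\qquad(q_1\le q\le\infty).
\end{equation}

\emph{The orders $q\le q_1$.} By (\ref{eq:lip}) we have $R_\infty(XYW)\lesssim1$, so $z\ge z'\gtrsim1$ for these orders. Let $\ell(t)=\int e^{-(q-1)t}\,d\mu$. Then
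\[
\int_{[1,q_1]}(q-1)e^{-2(q-1)t}\,d\mu\lesssim\ell(t)^2\qquad(t\ge0).
\]
For large $t$ this follows from (\ref{eq:A}) with $\varepsilon=e^{-t}$, and for bounded $t$ it is trivial. By the Cauchy--Schwarz inequality,
\[
\int_{[1,q_1]}(q-1)e^{-(q-1)(t+t')}\,d\mu\lesssim\ell(t)\ell(t').
\]
Combining this with (\ref{eq:laplace}) and (\ref{eq:point}), we get
\[
\int_{[1,q_1]}\Delta_q\,d\mu\lesssim\int u_q\,d\mu\int v_q\,d\mu\le ab.
\]

\emph{The orders $q>q_1$.} If $(q-1)E\tau\le\frac14$, then $z'\ge z/2$ by (\ref{eq:escort}), and (\ref{eq:point}) gives $\Delta_q\lesssim q\sigma\tau$. Otherwise $q\tau\gtrsim1$, and the same bound follows from (\ref{eq:lip}). Thus $\Delta_q\lesssim\min(q\sigma\tau,\sigma)$. Put
\[
\Lambda(\varepsilon)=\Big(\int\min(q\varepsilon^2,\varepsilon)\,d\mu\Big)^{1/2}.
\]
This function is increasing and $\Lambda(\varepsilon)/\varepsilon$ is non-increasing, so it is subadditive. It also satisfies $\Lambda(\lambda\varepsilon)\le\sqrt\lambda\,\Lambda(\varepsilon)$ for $0\le\lambda\le1$. We obtain
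\[
\int_{(q_1,\infty)}\Delta_q\,d\mu\lesssim\frac\sigma\tau\Lambda(\tau)^2\le\Lambda(\sigma)\Lambda(\tau).
\]
It remains to prove $\Lambda(\sigma)\lesssim a$; the proof of $\Lambda(\tau)\lesssim b$ is the same.

For a distribution $T$ with largest probability $p$, let $\varepsilon=\min(1-p,\frac12)$. Then $H_{q_1}(T)\le(1-p^{q_1})/(q_1-1)\le4\varepsilon$, and $T$ is majorized by $(1-\varepsilon,\varepsilon)$. The bound (\ref{eq:B}) extends by continuity to all $\varepsilon\le\frac12$. Using it, the monotonicity of $R_q$ in $q$, and (\ref{eq:basic}), we find
\[
\Lambda(H_{q_1}(T))\lesssim h(\varepsilon)\lesssim\int_{[1,q_0]}H_q(1-\varepsilon,\varepsilon)\,d\mu\le\int_{[1,q_0]}H_q(T)\,d\mu.
\]
Let $p_i$ be the probabilities of $W$ and $T_i$ the conditional distributions of $X$, so that $u_q=\sum_ip_i^qH_q(T_i)$. Since $q_1=2q_0$,
\[
\Lambda(\sigma)\le\sum_ip_i^{q_0}\Lambda(H_{q_1}(T_i))\lesssim\int_{[1,q_0]}u_q\,d\mu\le a.\qedhere
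\]
\end{proof}

\begin{theorem}
\label{thm:all}
Every strongly subadditive composable entropy has the form $\varphi\circ S_\mu$, where $\varphi$ is a concave scale and $\mu$ is an admissible probability measure. Conversely, for every admissible $\mu$ there is a scale $\varphi$ such that $\varphi\circ S_\mu$ is a strongly subadditive composable entropy.
\end{theorem}
\begin{proof}
The first statement combines lemmas \ref{lma:scale}--\ref{lma:admissible}.

For the second, note that lemma \ref{lma:estimate} stays true when $K$ is increased or $C$ is decreased. We may therefore take its constant to be a continuous increasing function $K(C)\ge1$ of $C\ge0$. Define
\[
V(x)=\int_0^x2K(2y)\,dy,\qquad\varphi(x)=\int_0^xe^{-V(y)}\,dy,\qquad H=\varphi\circ S_\mu.
\]
Given $X,Y,W$, assume by symmetry that $a\le b$, and put $c=S(W)$ and $K=K(c+b)$. Since $V$ is convex, for $t\ge0$
\[
V(c+b+t)-V(c+t)\ge V(c+b)-V(c+b/2)\ge Kb.
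\]
Let $I(s)=\varphi(c+s)-\varphi(c)$. As $S(XYW)-S(YW)=a+\Delta$, we get
\[
H(XYW)-H(YW)\le e^{-Kb}I(a+\Delta)\le\frac{I(a+\Delta)}{1+Kb}.
\]
We must show that this is at most $I(a)=H(XW)-H(W)$.

If $Kab\le1$, then $a+\Delta\le(1+Kb)a$ by lemma \ref{lma:estimate}, and the claim follows from the concavity of $I$. If $Kab>1$, we use $V'\ge1$, which gives $I(\infty)-I(a)\le e^{-a}I(\infty)$. Then
\[
I(a)\ge(1-e^{-a})I(\infty)\ge\frac{I(\infty)}{1+1/a}\ge\frac{I(a+\Delta)}{1+Kb}.\qedhere
\]
\end{proof}

\section{Discussion}
We return to Petersen's question about the best transformation, with strong subadditivity as the criterion. For $q<1$ no scale makes $H_q$ strongly subadditive, by lemma \ref{lma:admissible}. For $q\ge1$ the scales which do are exactly the concave ones, by the last part of the proof of theorem \ref{thm:concave}. So $H_q$ is the least concave representative of its class, in the sense familiar from utility theory \cite{debreu}. This determines it up to a positive factor, because a scale which is concave and has a concave inverse is linear. Petersen expected either the Tsallis or the R\'enyi entropy to emerge, and by this criterion it is the former: for $q>1$, $R_q$ is a strictly convex function of $H_q$.

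The hypotheses of theorem \ref{thm:concave} deserve some comment. Concavity cannot be dropped, as $1-Z_2Z_3$ satisfies the other conditions by theorem \ref{thm:product}. Even locally this is not a function of a Tsallis entropy. Indeed, at a distribution with four distinct positive probabilities, Descartes' rule of signs shows that the partial derivatives $2Z_3p_i+3Z_2p_i^2$ are not an affine function of $p_i^{q-1}$ or of $\log p_i$.

Nor can we allow $H$ to attain a maximum. In a direction $v$, the second derivative of $Z_2Z_3$ is at least $(2Z_3-3(1-Z_2)^2)\|v\|_2^2$, which is non-negative where $Z_2Z_3>\frac12$. Hence $\min(1-Z_2Z_3,\frac13)$ is concave, and it is also strongly subadditive and composable.

Finally, ordinary subadditivity would not suffice. Write $\rho_t=R_{t/(1+t)}$ and
\[
H=\Big(\int_0^1\rho_t\,dt\Big)^{1/2}.
\]
This entropy is concave, and it is composable with $g(x,y)=\sqrt{x^2+y^2}$. Campbell's formula \cite{campbell} $\exp\rho_t(P)=\min_Q(\sum_ip_iQ_i^{-1/t})^t$ and H\"older's inequality give $\rho_{s+t}(XY)\le\rho_s(X)+\rho_t(Y)$. Therefore
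\[
H(XY)^2\le\frac{H(X)^2}{\lambda}+\frac{H(Y)^2}{1-\lambda}\qquad(0<\lambda<1),
\]
and minimizing over $\lambda$ yields $H(XY)\le H(X)+H(Y)$. If $H$ were an increasing function of $R_q$, additivity would make $H^2$ proportional to $R_q$. This is impossible, because $H(1-\varepsilon,\varepsilon)$ tends to zero more slowly than any power of $\varepsilon$.

Theorem \ref{thm:all} classifies the solutions only up to scale. We have found all the possible scales when $\mu$ is a point mass. It would be interesting to know whether every admissible $\mu$ has a least concave scale, and hence a distinguished entropy in the role of $H_q$.

\begin{thebibliography}{99}
\bibitem{abe} S. Abe, Axioms and uniqueness theorem for Tsallis entropy, \emph{Phys. Lett. A} 271 (2000), 74--79.
\bibitem{aczel} J. Acz\'el, \emph{Lectures on Functional Equations and Their Applications}, Academic Press, 1966.
\bibitem{afn} J. Acz\'el, B. Forte and C. T. Ng, Why the Shannon and Hartley entropies are `natural', \emph{Adv. Appl. Probab.} 6 (1974), 131--146.
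\bibitem{aubrun} G. Aubrun and I. Nechita, The multiplicative property characterizes $\ell_p$ and $L_p$ norms, \emph{Confluentes Math.} 3 (2011), 637--647.
\bibitem{baez} J. C. Baez, T. Fritz and T. Leinster, A characterization of entropy in terms of information loss, \emph{Entropy} 13 (2011), 1945--1957.
\bibitem{bom} C. R. Bom and P. Bessa, General entropy characterization from uniform refinement at two scales with the aid of Agentic AI, arXiv:2612.34885.
\bibitem{campbell} L. L. Campbell, A coding theorem and R\'enyi's entropy, \emph{Inform. Control} 8 (1965), 423--429.
\bibitem{craigen} R. Craigen and Zs. P\'ales, The associativity equation revisited, \emph{Aequationes Math.} 37 (1989), 306--312.
\bibitem{debreu} G. Debreu, Least concave utility functions, \emph{J. Math. Econom.} 3 (1976), 121--129.
\bibitem{enciso} A. Enciso and P. Tempesta, Uniqueness and characterization theorems for generalized entropies, \emph{J. Stat. Mech.} (2017), 123101.
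\bibitem{furuichi} S. Furuichi, Information theoretical properties of Tsallis entropies, \emph{J. Math. Phys.} 47 (2006), 023302; arXiv:cond-mat/0405600.
\bibitem{hotta} M. Hotta and I. Joichi, Composability and generalized entropy, \emph{Phys. Lett. A} 262 (1999), 302--309.
\bibitem{mpst} X. Mu, L. Pomatto, P. Strack and O. Tamuz, From Blackwell dominance in large samples to R\'enyi divergences and back again, \emph{Econometrica} 89 (2021), 475--506.
\bibitem{petersen} H. D. Petersen, Composability in a certain family of entropies, arXiv:0705.0739.
\bibitem{rht} R. Rubboli, E. Haapasalo and M. Tomamichel, A complete characterisation of conditional entropies, arXiv:2601.23213.
\bibitem{tempesta} P. Tempesta, Formal groups and $Z$-entropies, \emph{Proc. R. Soc. A} 472 (2016), 20160143.
\end{thebibliography}

\end{document}
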